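\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Stack}{\mathcal{S}}
\newcommand{\xk}{x^{(k)}}
\newcommand{\hk}{h^{(k)}}
\newcommand{\fk}{f^{(k)}}
\newcommand{\tk}{\tau^{(k)}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\pred}{\Delta m_f^{(k)}}
\newcommand{\ared}{\Delta f^{(k)}}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{A Funnel Restoration SQP Algorithm\\ That Accumulates Only at Fritz John Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}

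\begin{document}
\maketitle

\begin{abstract}
Kiessling, Leyffer, and Vanaret proved that an infinite run of their trust-region funnel sequential quadratic programming (SQP) method has \emph{one} accumulation point that is feasible and either is a KKT point or violates the Mangasarian--Fromovitz constraint qualification (MFCQ). We show that other accumulation points need not have this property: on a nondegenerate polynomial problem, one of them is the global maximizer. We then add safeguards, chiefly a restoration phase that backtracks through earlier iterates, and prove the property for \emph{every} accumulation point. The proof needs neither bounded iterates nor a constraint qualification at any other point. The trust-region variant requires only continuously differentiable functions and Cauchy steps. The theorem also covers a line-search variant. If the linearized constraints of the trust-region subproblem are slightly relaxed, MFCQ can be replaced by a local error bound.
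\end{abstract}

\section{Introduction and Background}

We study the limiting behavior of SQP methods for the nonlinearly constrained optimization problem
\begin{equation}
\label{eq:NCO}\tag{NCO}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0,
\end{equation}
with continuously differentiable $f\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$. No convexity is assumed.

Funnel methods globalize SQP by keeping the constraint violation below a bound that shrinks as the run proceeds. They originate in \cite{Zoppke,GT}. Later work treats barrier subproblems \cite{CGRT}, complexity \cite{CRS}, gray-box models \cite{Hameed}, and methods that never evaluate the objective \cite{BGMT}. Kiessling, Leyffer, and Vanaret \cite{KLV} combined a funnel with inequality-constrained quadratic subproblems (QPs) and a restoration phase. Their main result \cite[Theorem~2]{KLV} concerns the trust-region variant, for twice continuously differentiable functions and iterates in a compact set. It states that the restoration phase fails, or a KKT point is found, or \emph{some} accumulation point is feasible and either is a KKT point or violates MFCQ. The proof also uses bounded QP Hessians, global QP solutions, and a fixed lower bound on the first radius of each iteration. Stationarity is not analyzed for the line-search variant.

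A guarantee for one accumulation point is also what the classical analyses of filter methods provide \cite{FLT,FGLTW,WB}. The closest stronger result that we know is due to Gonzaga, Karas, and Vanti \cite{GKV}. They show that all accumulation points of a filter method are stationary, assuming bounded iterates, MFCQ at \emph{all} feasible accumulation points, and feasibility steps whose length is at most proportional to the violation. A bound of the last kind is also imposed in inexact restoration \cite{FF} and in the recent method of \cite{LM}, where it is shown to imply a global error bound. For the penalty SQP methods of \cite{BLN,BCW}, the conclusion at feasible points is restricted to a subsequence when the penalty parameter degenerates. Augmented Lagrangian methods need only an error bound at the accumulation point in question \cite{AHPS}, but each of their iterates is already an approximate stationary point of a nonlinear subproblem.

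The obstacle to a pointwise result for SQP is the following. Near a degenerate point, a reduction of the violation may cost an uncontrolled increase of the objective. The iterates can then descend through the same nonstationary region again and again, however well behaved the constraints are in that region. We remove this obstacle by letting the restoration phase return to earlier iterates.

\paragraph{Contributions.}
(i)~We give a safeguarded funnel SQP method for which every accumulation point is feasible and either is a KKT point or violates MFCQ (Theorem~\ref{thm:main}). Nothing is assumed about other accumulation points, and the iterates may be unbounded. We know of no earlier result of this kind for a funnel or filter method.
(ii)~The theorem holds for both a trust region and a line search. For the trust region, continuous differentiability and Cauchy steps suffice, and the radius is reset only after a restoration.
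(iii)~With an optional relaxation of the QP constraints, a local error bound replaces MFCQ.
(iv)~We prove that statement (i) is false for the method of \cite{KLV}, so that some safeguard is necessary (Proposition~\ref{prop:cycle}). Without the safeguards, our analysis still gives the conclusion of \cite{KLV} under weaker hypotheses (Corollary~\ref{cor:plain}).

\paragraph{Outline.}
Section~\ref{sec:ingredients} describes the ingredients of the method, following the classification in \cite{KLV}, and Section~\ref{sec:algorithm} assembles them. Section~\ref{sec:convergence} contains the convergence analysis. Section~\ref{sec:examples} presents three examples, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation and Necessary Optimality Conditions}

Superscripts in parentheses are iteration indices, as in $\fk=f(\xk)$. The norm $\|\cdot\|$ and all distances refer to $\ell_\infty$. We write $J(x)=\nabla c(x)^T$ for the Jacobian, $h(x)=\|c(x)\|_1$ for the violation, and $\F$ for the feasible set.

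A point $x\in\F$ is a \emph{KKT point} if $\nabla f(x)=J(x)^T\lambda+\mu$ for some $\lambda\in\R^m$ and $\mu\ge0$ with $\mu^Tx=0$. By Farkas' lemma, if $x\in\F$ is not a KKT point, then there is a vector $v$ with
\begin{equation}
\label{eq:farkas}
\|v\|=1,\qquad J(x)v=0,\qquad v_i\ge0\ \text{ if } x_i=0,\qquad \nabla f(x)^Tv<0 .
\end{equation}

\begin{definition}[Constraint qualifications]
A point $x\in\F$ satisfies \emph{MFCQ} if $J(x)$ has full row rank and there is a vector $v$ with $J(x)v=0$ and $v_i>0$ whenever $x_i=0$. It satisfies the \emph{error bound} if there is a constant $a_0$ such that $\dist(y,\F)\le a_0h(y)$ for all $y\ge0$ near $x$.
\end{definition}

The feasible points that are KKT points or violate MFCQ are exactly the Fritz John points. MFCQ implies the error bound \cite{Robinson}. For twice continuously differentiable constraints, so do the constant rank and constant positive linear dependence conditions \cite{AHSS}.

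\section{Ingredients of the Safeguarded Funnel Method}
\label{sec:ingredients}

At iteration $k$ the method holds a point $\xk\ge0$, a symmetric matrix $W^{(k)}$, a funnel width $\tk>0$, and a bound $R^{(k)}>0$ on the length of trial steps. Its parameters are $\beta,\kappa,\sigma,\delta,\bar\alpha\in(0,1)$, $\theta\ge0$, and $\bar\omega>0$. We set
\[
\omega(\tau)=\bar\omega\sqrt{\tau}.
\]
The linearized violation, the predicted reduction, and the actual reduction are
\begin{gather*}
m_h(x;d)=\|c(x)+J(x)d\|_1,\\
\pred(d)=-(\nabla\fk)^Td-\tfrac12d^TW^{(k)}d,\qquad
\ared(d)=\fk-f(\xk+d).
\end{gather*}

\subsection{Subproblem Method: Sequential Quadratic Programming}

The trust-region subproblem with radius $\Delta>0$ is
\begin{equation}
\label{eq:TRQP}
\max_d\ \pred(d)\quad\text{s.t.}\quad m_h(\xk;d)\le\theta\Delta^{3/2},\quad \xk+d\ge0,\quad\|d\|\le\Delta .
\end{equation}
For $\theta=0$ this is the subproblem of \cite{KLV}. For $\theta>0$ it is still a QP, once elastic variables are introduced. Relaxed linearizations are a classical device; see \cite{BH}.

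We do not require a solution of \eqref{eq:TRQP}. If it is feasible, let $d_N$ be a feasible point of least norm, and let $d_L$ be a feasible point that minimizes $(\nabla\fk)^Td$. Each is found by a linear program. The step may be any feasible $d$ that satisfies the Cauchy condition
\begin{equation}
\label{eq:cauchy}
\pred(d)\ \ge\ \max_{0\le\zeta\le1}\pred\big((1-\zeta)d_N+\zeta d_L\big).
\end{equation}
Global solutions qualify. Cauchy steps are suggested in \cite[Remark~1]{KLV} and were analyzed for filter methods in \cite{FGLTW}.

The line-search variant always has $\theta=0$. It uses a positive definite $W^{(k)}$ and the solution $d^{(k)}$ of
\begin{equation}
\label{eq:LSQP}
\max_d\ \pred(d)\quad\text{s.t.}\quad m_h(\xk;d)=0,\quad \xk+d\ge0 .
\end{equation}

\subsection{Globalization Mechanism: Trust Region or Line Search}
\label{sec:mechanism}

Both mechanisms produce trial steps of length at most $R^{(k)}$, indexed by $l=0,1,\dots$, until one is accepted or a restoration is requested.

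\paragraph{Trust region.}
The $l$th trial step is computed from \eqref{eq:TRQP} and \eqref{eq:cauchy} with radius $2^{-l}\Delta^{(k,0)}$. Restoration is requested if \eqref{eq:TRQP} is infeasible. At the start and after a restoration we take $\Delta^{(k,0)}=R^{(k)}$. Otherwise $\Delta^{(k,0)}$ is any number between the radius of the previously accepted step and $R^{(k)}$.

\paragraph{Line search.}
The $l$th trial step is $\alpha d^{(k)}$ with $\alpha=2^{-l}\min\{1,R^{(k)}/\|d^{(k)}\|\}$. Restoration is requested if \eqref{eq:LSQP} is infeasible or if
\begin{equation}
\label{eq:amin}
\alpha<\bar\alpha\min\{1,(\hk)^2\}.
\end{equation}
The threshold vanishes with the violation, as it does in \cite{WB}.

\subsection{Globalization Strategy: Funnel with an Objective Test}

The test applied to a trial step $s$ depends on the switching condition
\begin{equation}
\label{eq:switch}
\pred(s)\ge\delta(\hk)^2 .
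\end{equation}
If \eqref{eq:switch} holds, then $s$ is accepted as an \emph{$f$-type step} provided that
\begin{equation}
\label{eq:ftype}
h(\xk+s)\le\tk\quad\text{and}\quad\ared(s)\ge\sigma\pred(s).
\end{equation}
If \eqref{eq:switch} fails, then $s$ is accepted as an \emph{$h$-type step} provided that $h(\xk+s)\le\beta\tk$ and
\begin{equation}
\label{eq:objtest}
f(\xk+s)\le\fk+\omega(\tk).
\end{equation}
Apart from \eqref{eq:objtest}, these are the rules of \cite{KLV}. Allowing a summable increase is an idea familiar from nonmonotone line searches \cite{LF}.

\subsection{Constraint Relaxation Strategy: Restoration by Backtracking}

A restoration at iteration $k$ must deliver a point $y\ge0$ with $h(y)\le\beta\tk$. We keep the indices of past iterates on a stack $\Stack$, with the latest on top. Starting from the top iterate, we take damped Newton steps for the constraints, given by the linear program
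\begin{equation}
\label{eq:LP}
\min_s\ \|s\|\quad\text{s.t.}\quad m_h(y;s)\le\tfrac12h(y),\quad y+s\ge0 .
\end{equation}
If this \emph{local attempt} stalls or raises the objective too much, its starting index is discarded for good and the next one is tried. A general restoration method is called only when the stack is empty. As in \cite{KLV}, it may be any method for minimizing $h$ over $x\ge0$. Algorithm~\ref{alg:resto} gives the details. The idea of returning to a stored iterate goes back to the watchdog technique \cite{CPLP}.

\begin{algorithm}[ht]
\caption{Restoration by backtracking at iteration $k$.}
\label{alg:resto}
\small
\While{$\Stack$ is not empty}{
 $j\gets$ top of $\Stack$, \ $y\gets x^{(j)}$\;
 \While{$h(y)>\beta\tk$, \eqref{eq:LP} is feasible, and its computed solution has $h(y+s)\le\frac34h(y)$}{
  $y\gets y+s$\;}
 \lIf{$h(y)\le\beta\tk$ and $f(y)\le f^{(j)}+\omega(\tau^{(j)})$}{\Return $y$}
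 Remove $j$ from $\Stack$\;
}
Run the general restoration method until it finds $y\ge0$ with $h(y)\le\beta\tk$\;
\Return $y$\;
\end{algorithm}

\section{A Safeguarded Funnel Restoration SQP Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:main} states the method. As in the analyses of \cite{FLT,KLV}, a whole restoration counts as one iteration. The sequence $\{\xk\}$ contains every accepted point, including those whose indices are later removed from the stack.

\begin{algorithm}[ht]
\caption{Safeguarded funnel restoration SQP method.}
\label{alg:main}
\small
\KwIn{$x^{(0)}\ge0$, $\tau^{(0)}>h^{(0)}$, $R^{(0)}>0$}
Let $\Stack$ consist of the index $0$\;
\For{$k=0,1,\dots$}{
 \lIf{$\xk$ is a KKT point}{\Return $\xk$}
 Generate trial steps (Section~\ref{sec:mechanism}) until one is accepted or restoration is requested\;
 \uIf{an $f$-type step $s$ is accepted}{
  $x^{(k+1)}\gets\xk+s$, \ $\tau^{(k+1)}\gets\tk$, \ $R^{(k+1)}\gets R^{(k)}$\;}
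 \uElseIf{an $h$-type step $s$ is accepted}{
  $x^{(k+1)}\gets\xk+s$, \ $\tau^{(k+1)}\gets(1-\kappa)h^{(k+1)}+\kappa\tk$, \ $R^{(k+1)}\gets R^{(k)}$\;}
 \Else{
  $x^{(k+1)}\gets$ output of Algorithm~\ref{alg:resto}\;
  $\tau^{(k+1)}\gets(1-\kappa)h^{(k+1)}+\kappa\tk$, \ $R^{(k+1)}\gets\min\{R^{(0)},\omega(\tau^{(k+1)})\}$\;}
 Push $k+1$ onto $\Stack$\;
}
\end{algorithm}

There are thus three safeguards: the test \eqref{eq:objtest}, the backtracking restoration, and the update of $R^{(k)}$.

\begin{remark}
Past iterates must be stored, but few local attempts are made. Each failed attempt removes an index, and each restoration has at most one successful attempt. Hence the first $k$ iterations make at most $2k$ attempts. Moreover, $\tau^{(k+1)}\ge\kappa\tk$, so $\omega(\tk)$ and $R^{(k)}$ are at least a constant times $\kappa^{k/2}$. The steps of a superlinearly convergent sequence therefore eventually satisfy both \eqref{eq:objtest} and the length bound.
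\end{remark}

\section{Global Convergence of the Safeguarded Funnel SQP Algorithm}
\label{sec:convergence}

The following assumptions are in force throughout this section.

\begin{assumption}[Standard assumptions]\label{ass}\
\begin{enumerate}
\item The functions $f$ and $c$ are continuously differentiable. For the line-search variant, and for $\theta>0$, the Jacobian $J$ is locally Lipschitz continuous.
\item For every bounded set there is an $M>0$ such that $|d^TW^{(k)}d|\le M\|d\|^2$ for all $d$ whenever $\xk$ lies in that set. For the line-search variant, these matrices also satisfy $d^TW^{(k)}d\ge\|d\|^2/M$.
\end{enumerate}
\end{assumption}

A bound on $W^{(k)}$ is also used in \cite[Lemmas~2 and~5]{KLV}. It can be enforced by scaling the matrix.

We record the model errors. The derivatives of $f$ and $c$ are uniformly continuous on bounded sets. Hence for every bounded set $X$ there is a nondecreasing function $e$, with $e(t)\ge\theta\sqrt t$ and $e(t)\to0$ as $t\to0$, such that for $x,\xk\in X$ and $\|s\|\le t$,
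\begin{equation}
\label{eq:errors}
h(x+s)\le m_h(x;s)+e(t)t,\qquad|\ared(s)-\pred(s)|\le e(t)t .
\end{equation}
In particular, every feasible point $d$ of \eqref{eq:TRQP} at $\xk\in X$ satisfies
\begin{equation}
\label{eq:htrial}
h(\xk+d)\le2e(\Delta)\Delta .
\end{equation}
If $J$ is locally Lipschitz continuous, then for $x$ and $s$ in bounded sets there is an $L>0$ with
\begin{equation}
\label{eq:lip}
|h(x+s)-m_h(x;s)|\le L\|s\|^2 .
\end{equation}

\subsection{Convergence to Feasibility}

By induction, $\hk\le\tk$ for all $k$. Every $h$-type iteration and every completed restoration gives $h^{(k+1)}\le\beta\tk$, and therefore
\begin{equation}
\label{eq:q}
\tau^{(k+1)}\le q\tk,\qquad q=1-(1-\beta)(1-\kappa)\in(0,1).
\end{equation}
The widths are thus nonincreasing. So are the bounds $R^{(k)}$, and
\begin{equation}
\label{eq:R}
\min\{R^{(0)},\omega(\tk)\}\le R^{(k)}\le R^{(0)}.
\end{equation}
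The next result is \cite[Theorem~1]{KLV}, with an accumulation point in place of a lower bound on $f$.

\begin{theorem}
\label{thm:feas}
If $\{\xk\}$ is infinite and has an accumulation point, then $\hk\to0$.
\end{theorem}

\begin{proof}
If infinitely many iterations are not of $f$-type, then $\hk\le\tk\to0$ by \eqref{eq:q}. Otherwise \eqref{eq:switch} and \eqref{eq:ftype} give $\fk-f^{(k+1)}\ge\sigma\delta(\hk)^2$ for all large $k$. Then $\{\fk\}$ is eventually monotone and has a convergent subsequence. It therefore converges, and $\hk\to0$.
\end{proof}

\subsection{Behavior near a Regular Point}

\begin{definition}[Regular point]
For $\theta=0$, a feasible point is \emph{regular} if it satisfies MFCQ. For $\theta>0$, it is \emph{regular} if it satisfies the error bound.
\end{definition}

In both cases a feasible point that is not regular violates MFCQ. For a regular point $\xo$ we write $\B(\rho)=\{x\ge0:\|x-\xo\|\le\rho\}$. The radii $\rho_0,\rho_1,\rho_2$ below are at most $1$. The quantities $M$ and $e$ refer to the set $\B(2)$, and $G>0$ bounds $\|\nabla f\|_1$ on that set.

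\begin{lemma}
\label{lem:lin}
Let $\xo$ be regular. There are $a,\rho_0>0$ with the following property. For all $x\in\B(\rho_0)$ and all $u$ with $x+u\ge0$ and $\|u\|\le\rho_0$, there is a $d$ such that
\[
x+d\ge0,\qquad m_h(x;d)\le\theta\|d\|^{3/2},\qquad\|d-u\|\le a\big(m_h(x;u)+\|u\|^2\big).
\]
\end{lemma}

\begin{proof}
We treat the two meanings of regularity separately.
\begin{enumerate}
\item Let $\theta=0$, and let $v$ be the vector from MFCQ. Near $\xo$, the matrix $P(x)=J(x)^T(J(x)J(x)^T)^{-1}$ and the vector $v(x)=v-P(x)J(x)v$ are continuous, with $J(x)v(x)=0$ and $v(\xo)=v$. Hence there is a $C>0$ such that $Cv_i(x)\|r\|_1\ge\|P(x)r\|$ for all $r$, all $x$ near $\xo$, and all $i$ with $\xo_i=0$. Put
\[
r=c(x)+J(x)u,\qquad d=u-P(x)r+C\|r\|_1v(x).
\]
Then $m_h(x;d)=0$ and $\|d-u\|\le a\|r\|_1$ for a constant $a$. If $\xo_i=0$, then $x_i+d_i\ge x_i+u_i\ge0$. The other components of $x+d$ are positive for small $\rho_0$, because $x+d\to\xo$ uniformly as $\rho_0\to0$.

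\item Let $\theta>0$, and let $x+d$ be a feasible point nearest to $x+u$. For small $\rho_0$, the error bound and \eqref{eq:lip} give $\|d-u\|\le a_0(m_h(x;u)+L\|u\|^2)$. Also $\|d\|\le\|u\|+\|x+u-\xo\|\le3\rho_0$. Since $h(x+d)=0$, we obtain $m_h(x;d)\le L\|d\|^2\le\theta\|d\|^{3/2}$ as soon as $L\sqrt{3\rho_0}\le\theta$.\qedhere
\end{enumerate}
\end{proof}

The first consequence is that backtracking never passes an iterate close to a regular point.

\begin{lemma}
\label{lem:safe}
Let $\xo$ be regular. There is a $\rho_1>0$ such that every local attempt from an iterate $x^{(j)}\in\B(\rho_1)$ succeeds and returns a point within distance $4ah^{(j)}$ of $x^{(j)}$. In particular, such an index $j$ is never removed from $\Stack$.
\end{lemma}

\begin{proof}
Since $h(\xo)=0$, we can choose $\rho'\le\rho_0$ such that all $y\in\B(\rho')$ satisfy
\[
\theta(ah(y))^{3/2}\le\tfrac12h(y)\quad\text{and}\quad a\,e(ah(y))\le\tfrac14 .
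\]
For these $y$, Lemma~\ref{lem:lin} with $u=0$ shows that \eqref{eq:LP} is feasible and that its solutions satisfy $\|s\|\le ah(y)$. By \eqref{eq:errors}, $h(y+s)\le\frac34h(y)$.

Now choose $\rho_1$ such that all $x\in\B(\rho_1)$ satisfy $\rho_1+4ah(x)\le\rho'$ and $4aGh(x)\le\omega(h(x))$. Consider an attempt from $x^{(j)}\in\B(\rho_1)$. By induction on $i=0,1,\dots$, its $i$th point lies in $\B(\rho')$ and has violation at most $(3/4)^ih^{(j)}$, and the step from that point has length at most $a(3/4)^ih^{(j)}$. The attempt therefore reaches any positive target, at a point $y$ with $\|y-x^{(j)}\|\le4ah^{(j)}$. Finally,
\[
f(y)-f^{(j)}\le4aGh^{(j)}\le\omega(h^{(j)})\le\omega(\tau^{(j)}).\qedhere
\]
\end{proof}

The second consequence is a descent step. It plays the role of \cite[Lemma~4]{KLV}, which comes from \cite{FLT}.

\begin{lemma}
\label{lem:descent}
Let $\xo$ be regular and not a KKT point. There are $\eta,K_0>0$ and $\rho_2\in(0,\rho_0]$ with the following property. For all $x\in\B(\rho_2)$ and $t\in(0,\rho_2]$ with $t\ge K_0h(x)$, there is a $d$ such that
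\[
x+d\ge0,\qquad\|d\|\le t,\qquad m_h(x;d)\le\theta t^{3/2},\qquad\nabla f(x)^Td\le-\eta t .
\]
\end{lemma}

\begin{proof}
Take $v$ from \eqref{eq:farkas} at $\xo$, write $\nabla f(\xo)^Tv=-8\eta$, and put $u=tv/2$. For small $\rho_2$ we have $x+u\ge0$ and $\nabla f(x)^Tu\le-2\eta t$. Lemma~\ref{lem:lin} gives a $d$ with
\[
\|d-u\|\le a\big(h(x)+t\|J(x)v\|_1+t^2\big)\le at\big(K_0^{-1}+\|J(x)v\|_1+\rho_2\big).
\]
Since $J(\xo)v=0$, the right-hand side is at most $t\min\{\frac12,\eta/G\}$ when $K_0$ is large and $\rho_2$ is small. All four properties follow.
\end{proof}

\begin{lemma}
\label{lem:finite}
Every iteration generates finitely many trial steps, and every local attempt is finite.
\end{lemma}

\begin{proof}
A local attempt is finite because each of its steps multiplies the violation by at most $3/4$ and its target is positive. For the trial steps there are two cases.
\begin{enumerate}
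\item $\hk>0$: For small $\Delta$, subproblem \eqref{eq:TRQP} is infeasible. In the line search, either \eqref{eq:LSQP} is infeasible, or $d^{(k)}\ne0$ and \eqref{eq:amin} holds for large $l$.

\item $\hk=0$: The point $\xk$ is not a KKT point, so there is a $v$ as in \eqref{eq:farkas}. For small $\Delta$, the step $\Delta v$ is feasible for both subproblems. In the trust-region variant, \eqref{eq:cauchy} with $\zeta=1$ then gives $\pred(d)\ge|(\nabla\fk)^Tv|\Delta-O(\Delta^2)$. In the line-search variant, $\pred(d^{(k)})>0$, and concavity gives $\pred(\alpha d^{(k)})\ge\alpha\pred(d^{(k)})$. By \eqref{eq:errors} and \eqref{eq:htrial}, the violation at the trial point and the error in the predicted reduction are $o(\Delta)$ or $o(\alpha)$, respectively. Hence \eqref{eq:switch} and \eqref{eq:ftype} hold for large $l$.\qedhere
\end{enumerate}
\end{proof}

The next lemma shows that the iterates cross a neighborhood of a regular non-KKT point by $f$-type steps alone. After it, the proof of the main theorem no longer distinguishes between the two mechanisms.

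\begin{lemma}
\label{lem:passage}
Let $\{\xk\}$ be infinite with $\hk\to0$, and let $\xo$ be regular and not a KKT point. There are $\varepsilon>0$ and $k_0$ such that the following statements hold.
\begin{enumerate}
\item[(a)] If $k\ge k_0$ and $\xk\in\B(\rho_2)$, then iteration $k$ is of $f$-type and
\[
\fk-f^{(k+1)}\ge\varepsilon\|x^{(k+1)}-\xk\| .
\]
\item[(b)] Infinitely many iterates lie outside $\B(\rho_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout the proof, $k$ is large and $\xk\in\B(\rho_2)$. If there are only finitely many such $k$, there is nothing to prove.

\medskip\noindent\textbf{Trust region.} We proceed in three steps.

\emph{Step 1: the predicted reduction.} Put $\eta_1=\eta\min\{1,\rho_2/R^{(0)}\}$, fix $\zeta\in(0,1]$ with $2M\zeta R^{(0)}\le\eta_1/4$, and set
\[
K=\max\Big\{K_0,\ \frac a\zeta,\ \frac{4aG}{\zeta\eta_1}\Big\},\qquad\eta_2=\frac{\zeta\eta_1}2 .
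\]
Let $\Delta\in(0,R^{(0)}]$ satisfy $\Delta\ge K\hk$. Since $K_0\hk\le\rho_2$ for large $k$, Lemma~\ref{lem:descent} applies with $t=\min\{\Delta,\rho_2\}$. It shows that \eqref{eq:TRQP} is feasible and that $(\nabla\fk)^Td_L\le-\eta_1\Delta$. Lemma~\ref{lem:lin} with $u=0$ gives $\|d_N\|\le a\hk\le a\Delta/K$. Thus $(1-\zeta)d_N+\zeta d_L$ has norm at most $2\zeta\Delta$, and \eqref{eq:cauchy} yields
\begin{equation}
\label{eq:predTR}
\pred(d)\ge\zeta\eta_1\Delta-\frac{aG}{K}\Delta-2M\zeta^2\Delta^2\ge\eta_2\Delta .
\end{equation}
For large $k$ we have $\eta_2\Delta\ge\eta_2K\hk\ge\delta(\hk)^2$, so \eqref{eq:switch} holds.

\emph{Step 2: the first radius.} We claim that $\Delta^{(k,0)}\ge K\hk$ for large $k$. Suppose that this fails along an infinite subsequence. Along it, $\Delta^{(k,0)}\to0$.

If iteration $k-1$ was a restoration, then $\Delta^{(k,0)}=R^{(k)}$. For large $k$ in the subsequence, \eqref{eq:R} then gives $\Delta^{(k,0)}\ge\omega(\tk)\ge\bar\omega\sqrt{\hk}\ge K\hk$, a contradiction.

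Otherwise $\xk$ was reached by a step with radius at most $\Delta^{(k,0)}$. For large $k$ in the subsequence, $x^{(k-1)}\in\B(2)$, and \eqref{eq:htrial} gives $\hk\le2e(\Delta^{(k,0)})\Delta^{(k,0)}\le\Delta^{(k,0)}/K$. This is again a contradiction.

\emph{Step 3: acceptance.} Choose $\Delta_1>0$ with $e(\Delta_1)\le\min\{(1-\sigma)\eta_2,1/(4K)\}$, and put
\[
\Delta_*^{(k)}=\min\{\Delta_1,2K\tk\}.
\]
By \eqref{eq:errors}, \eqref{eq:htrial}, and \eqref{eq:predTR}, every trial with $K\hk\le\Delta\le\Delta_*^{(k)}$ satisfies \eqref{eq:ftype}. Since $\hk\le\tk$ and $\hk\to0$, we have $\Delta_*^{(k)}\ge2K\hk$ for large $k$. The radii start at or above $K\hk$ and are halved only while they exceed $\Delta_*^{(k)}$. Hence they stay at or above $K\hk$, and Step~1 applies to all of them. The iteration ends with an $f$-type step whose radius $\Delta^{(k)}$ satisfies
\[
\Delta^{(k)}\ge\min\{\Delta^{(k,0)},\tfrac12\Delta_*^{(k)}\},\qquad\fk-f^{(k+1)}\ge\sigma\eta_2\Delta^{(k)} .
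\]
This proves (a) with $\varepsilon=\sigma\eta_2$.

If (b) fails, then all late iterations are of $f$-type. So $\Delta_*^{(k)}$ is eventually constant and $\Delta^{(k+1,0)}\ge\Delta^{(k)}$. By induction the radii $\Delta^{(k)}$ are bounded away from zero. Then $\fk\to-\infty$, which is impossible in $\B(\rho_2)$.

\medskip\noindent\textbf{Line search.} Fix $t\in(0,\rho_2]$ with $Mt\le\eta$, and put $p=\eta t/2$. For large $k$, Lemma~\ref{lem:descent} shows that \eqref{eq:LSQP} is feasible and that $\pred(d^{(k)})\ge\eta t-\frac12Mt^2\ge p$. From
\[
0<\pred(d^{(k)})\le G\|d^{(k)}\|-\|d^{(k)}\|^2/(2M)
\]
we get $\|d^{(k)}\|\le D$ with $D=2GM$. For $\alpha\in(0,1]$, concavity and \eqref{eq:lip} give
\begin{equation}
\label{eq:predLS}
\pred(\alpha d^{(k)})\ge\alpha p,\qquad h(\xk+\alpha d^{(k)})\le(1-\alpha)\tk+LD^2\alpha^2 .
\end{equation}
By \eqref{eq:R} and $\tk\le\tau^{(0)}$, there is a $\gamma>0$, independent of $k$, such that
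\[
\gamma\tk\le\min\{1,R^{(k)}/D\},\qquad2\gamma LD^2\le1,\qquad D\,e(2\gamma\tau^{(0)}D)\le(1-\sigma)p .
\]
The last two inequalities, together with \eqref{eq:errors} and \eqref{eq:predLS}, show that every trial with $\alpha\le2\gamma\tk$ satisfies \eqref{eq:ftype}. The first inequality shows that the initial step size is at least $\gamma\tk$. Hence all step sizes, up to and including the first one with $\alpha\le2\gamma\tk$, satisfy $\alpha\ge\gamma\tk\ge\gamma\hk$. For large $k$ they therefore satisfy \eqref{eq:switch} and do not trigger \eqref{eq:amin}. The iteration ends with an $f$-type step, and
\[
\fk-f^{(k+1)}\ge\sigma p\alpha\ge\sigma p\max\big\{\gamma\tk,\ \|x^{(k+1)}-\xk\|/D\big\}.
\]
This proves (a) with $\varepsilon=\sigma p/D$. If (b) fails, then $\tk$ is eventually constant, and again $\fk\to-\infty$ in $\B(\rho_2)$.
\end{proof}

\subsection{Global Convergence to Stationary Points}

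The objective need not be monotone along the iterates. After a correction for the funnel width, however, it is monotone along the stack. Define
\[
\Phi^{(k)}=\fk+\frac{\omega(\tk)}{1-\sqrt q}.
\]

\begin{lemma}
\label{lem:stack}
If the index $j$ is never removed from $\Stack$, then $\Phi^{(i)}\le\Phi^{(j)}$ for all $i\ge j$.
\end{lemma}

\begin{proof}
Suppose that $k+1$ is pushed onto a nonempty stack with top index $r$. We show that $\Phi^{(k+1)}\le\Phi^{(r)}$. After an $f$-type step this is clear, because $r=k$, the objective has not increased, and the width is unchanged.

After an $h$-type step we have $r=k$. After a restoration, $r$ is the index of the successful local attempt, since the general method is called only with an empty stack. In both cases $f^{(k+1)}\le f^{(r)}+\omega(\tau^{(r)})$, and \eqref{eq:q} gives $\tau^{(k+1)}\le q\tk\le q\tau^{(r)}$. Hence
\[
\Phi^{(k+1)}\le f^{(r)}+\omega(\tau^{(r)})+\frac{\sqrt q\,\omega(\tau^{(r)})}{1-\sqrt q}=\Phi^{(r)} .
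\]
Indices are removed only from the top, so $\Phi$ is always nonincreasing from the bottom of the stack to its top. Every index $i>j$ lies above $j$ at the moment it is pushed, and the claim follows.
\end{proof}

\begin{theorem}
\label{thm:main}
Let the standard assumptions hold. Then Algorithm~\ref{alg:main}, with a trust region or with a line search, has exactly one of the following outcomes.
\begin{enumerate}
\item The general restoration method is called and does not return. All accumulation points of that method are then infeasible. This outcome cannot occur if some iterate is feasible or lies in the set $\B(\rho_1)$ of some regular point.
\item A KKT point is found after finitely many iterations.
\item The sequence $\{\xk\}$ is infinite, and \textbf{every} accumulation point is feasible and either is a KKT point or violates MFCQ. For the trust-region variant with $\theta>0$, every accumulation point is a KKT point or violates the error bound. Moreover, every regular accumulation point $\xo$ satisfies $f(\xo)=\limsup_k\fk$.
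\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:finite}, an iteration can fail to end only inside the general restoration method. All points of that method then satisfy $h>\beta\tk>0$. The method is called only with an empty stack. A local attempt from a feasible iterate succeeds at once, and one from $\B(\rho_1)$ succeeds by Lemma~\ref{lem:safe}, so in these cases the stack never becomes empty. This proves the assertions in outcome~1.

It remains to consider an infinite sequence. Its accumulation points are feasible by Theorem~\ref{thm:feas}. Let $\xo$ be a regular accumulation point, and let $\mathcal K$ be an infinite index set along which $\xk\to\xo$. The widths converge, so $\Phi^{(k)}-\fk$ converges to some $E\ge0$. Along $\mathcal K$ we thus have
\[
\Phi^{(k)}\to\Phi^\circ=f(\xo)+E .
\]
By Lemma~\ref{lem:safe}, large indices in $\mathcal K$ are never removed. Lemma~\ref{lem:stack} gives $\limsup_i\Phi^{(i)}\le\Phi^\circ$, and therefore $\limsup_if^{(i)}=f(\xo)$.

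Suppose now that $\xo$ is not a KKT point, and put $\rho=\min\{\rho_1/2,\rho_2\}$. Let $k\in\mathcal K$ be so large that $k\ge k_0$ and $\xk\in\B(\rho/2)$. By Lemma~\ref{lem:passage}(b), there is a first index $k'>k$ with $x^{(k')}\notin\B(\rho)$. By Lemma~\ref{lem:passage}(a), iterations $k,\dots,k'-1$ are of $f$-type, so $\tau^{(k')}=\tk$ and
\begin{equation}
\label{eq:drop}
\Phi^{(k)}-\Phi^{(k')}=\fk-f^{(k')}\ge\varepsilon\|x^{(k')}-\xk\|\ge\tfrac12\varepsilon\rho .
\end{equation}
We claim that $k'$ is never removed from the stack if $k$ is large. There are two cases.
\begin{enumerate}
\item There are finitely many restorations. Indices are removed only during restorations, so the claim holds once $k$ is past the last one.
\item There are infinitely many restorations. Then $\tau^{(i)}\to0$ by \eqref{eq:q}, and so $R^{(i)}\to0$. For large $k$, the step from $x^{(k'-1)}\in\B(\rho)$ has length at most $\rho$. Thus $x^{(k')}\in\B(2\rho)\subseteq\B(\rho_1)$, and the claim follows from Lemma~\ref{lem:safe}.
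\end{enumerate}
Lemma~\ref{lem:stack} and \eqref{eq:drop} now give
\[
\Phi^{(i)}\le\Phi^{(k)}-\tfrac12\varepsilon\rho\qquad\text{for all }i\ge k' .
\]
Letting first $i$ and then $k$ tend to infinity in $\mathcal K$, we obtain $\Phi^\circ\le\Phi^\circ-\frac12\varepsilon\rho$, a contradiction. Every regular accumulation point is therefore a KKT point. By the definition of regularity, this proves outcome~3.
\end{proof}

Estimate \eqref{eq:drop} is the classical path-length argument for unconstrained trust-region methods \cite[Section~6.4]{CGT}. There, monotonicity of $f$ makes the decrease permanent. Here the stack does so.

Our lemmas also show what remains true without the safeguards.

\begin{corollary}
\label{cor:plain}
Omit the test \eqref{eq:objtest}, keep $R^{(k)}=R^{(0)}$, and let the restoration return any $y\ge0$ with $h(y)\le\beta\tk$. If the standard assumptions hold and $\{\xk\}$ is infinite and bounded, then some accumulation point is feasible and either is a KKT point or is not regular.
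\end{corollary}

\begin{proof}
The proofs of Theorem~\ref{thm:feas} and Lemma~\ref{lem:passage} use the safeguards only through \eqref{eq:R}, which still holds. If infinitely many iterations are not of $f$-type, take an accumulation point of the corresponding iterates and apply Lemma~\ref{lem:passage}(a). Otherwise $\{\fk\}$ converges. At a regular accumulation point that is not a KKT point, this contradicts the bound $\fk-f^{(k')}\ge\frac12\varepsilon\rho$ from \eqref{eq:drop}.
\end{proof}

Because Theorem~\ref{thm:main} covers every accumulation point, it yields convergence of the whole sequence from local hypotheses. The final step of the proof is the argument of \cite{MS}.

\begin{corollary}
Let $\theta=0$, and let the standard assumptions hold, including the lower bound on $W^{(k)}$. Suppose that an accumulation point $x^*$ of Algorithm~\ref{alg:main} satisfies MFCQ and has a neighborhood that contains no KKT point other than possibly $x^*$. Then $x^*$ is a KKT point and $\xk\to x^*$.
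\end{corollary}

\begin{proof}
MFCQ persists at nearby feasible points. By Theorem~\ref{thm:main}, $x^*$ is a KKT point, with multipliers $(\lambda,\mu)$, and it is the only accumulation point in some closed ball around it. Suppose that $\xk\not\to x^*$. Then there are infinitely many $k$ with $\xk$ in this ball and $x^{(k+1)}$ outside it. Along these indices $\xk\to x^*$. We obtain a contradiction by showing that $x^{(k+1)}-\xk\to0$ along them.

For restorations this follows from Lemma~\ref{lem:safe}. Otherwise the step is $d$ or $\alpha d$, where $d$ comes from the subproblem. By Lemma~\ref{lem:lin}, the least-norm feasible point of the subproblem tends to zero, so $\pred(d)\ge-o(1)$. On the other hand, $\nabla\fk=J(\xk)^T\lambda+\mu+o(1)$ gives
\[
(\nabla\fk)^Td\ge-\lambda^Tc(\xk)-\mu^T\xk-o(1)\|d\|\ge-o(1)(1+\|d\|).
\]
Together these bounds give $\|d\|^2/(2M)\le o(1)(1+\|d\|)$, and so $d\to0$.
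\end{proof}

\section{Insights from Illustrative Examples}
\label{sec:examples}

\subsection{Accumulation at a Global Maximizer}

Let $\psi(u)=6u^3-8u^4+3u^5$. This polynomial is increasing and satisfies
\[
\psi(0)=\psi'(0)=\psi''(0)=\psi''(1)=0,\qquad\psi(1)=\psi'(1)=1 .
\]
Consider the problem
\begin{equation}
\label{eq:ex1}
\min\ \psi(u)+u(z-1)^3\quad\text{s.t.}\quad u+v-1=0,\quad z^2-1=0,\quad(u,v,z)\ge0 .
\end{equation}
Its feasible set is the segment from $(0,1,1)$ to $(1,0,1)$, and the gradients of the active constraints are linearly independent at every feasible point. The point $(1,0,1)$ is the global maximizer. It is not a KKT point, because the objective has slope $-1$ along the feasible direction $(-1,1,0)$.

\begin{proposition}
\label{prop:cycle}
Apply the trust-region method of \cite{KLV} to \eqref{eq:ex1}, with exact Hessians of the Lagrangian, global QP solutions, any $\beta,\kappa,\sigma,\delta\in(0,1)$, and an initial radius larger than $1$. Start at $(0,1,1+\epsilon)$ with zero multipliers. For small $\epsilon>0$, the Hessians are bounded, every step is accepted, and the iterates accumulate at both $(0,1,1)$ and $(1,0,1)$.
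\end{proposition}

\begin{proof}
Write $w=z-1$, and let $\lambda$ be the multiplier of the second constraint in the Lagrangian $f-\sum_j\lambda_jc_j$. We show by induction that $u\in\{0,1\}$, $v=1-u$, $0<w\le\epsilon$, and $|\lambda|\le\epsilon$.

The QP constraints give $d_v=-d_u$, $u+d_u\in[0,1]$, and
\[
d_z=-\frac{w(2+w)}{2+2w}\in[-w,-w/2].
\]
The trust region is therefore inactive. The new value of $w$ is $w^2/(2z)\in(0,w/2)$. The current violation is $h\ge2w$, and the new one is $d_z^2\le\epsilon h\le\beta\tau$ for $\epsilon\le\beta$. Since $\psi''(u)=0$,
\[
-\Delta m_f(d)=(\psi'(u)-b)d_u+3uw^2d_z+(3uw-\lambda)d_z^2,\qquad b=-w^3-3w^2d_z\in[\tfrac12w^3,2w^3].
\]
\begin{enumerate}
\item If $u=0$, the unique solution has $d_u=1$. For $\epsilon\le\delta$ we get $\Delta m_f(d)\le3\epsilon w^2<\delta h^2$, so the step is accepted as an $h$-type step.
\item If $u=1$, the unique solution has $d_u=-1$. The predicted reduction is $1+O(\epsilon^3)$ and the actual reduction is $1+w^3$. For small $\epsilon$ the step is accepted as an $f$-type step.
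\end{enumerate}
Stationarity of the QP with respect to $d_z$ determines the new multiplier $\lambda^+$:
\[
2z\lambda^+=3w^2(u+d_u)+(6uw-2\lambda)d_z .
\]
Hence $|\lambda^+|\le6\epsilon^2\le\epsilon$ for $\epsilon\le1/6$, which completes the induction. So $u$ alternates between $0$ and $1$ while $z\to1$.
\end{proof}

In Algorithm~\ref{alg:main}, the test \eqref{eq:objtest} rejects the step from $u=0$ to $u=1$ as soon as $\omega(\tk)<1$.

\subsection{A Fixed Minimum Step Size}

The line search of \cite{KLV} requests restoration when $\alpha$ falls below a constant $\alpha_{\min}$. Consider
\[
\min\ x_1\quad\text{s.t.}\quad N\big((x_1-2)^2+(x_2-2)^2-1\big)=0,\quad x\ge0,
\]
with $N>0$. The feasible point $x=(2,3)$ satisfies MFCQ and is not a KKT point. With $W=I$ the direction is $d=(-1,0)$, and $h(x+\alpha d)=N\alpha^2$. If $\tau<N\alpha_{\min}^2$, every permitted trial point lies outside the funnel. Restoration is then requested at a feasible point, where it has nothing to improve. This is why the threshold in \eqref{eq:amin} is not constant.

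\subsection{Redundant Constraints}

For $\theta=0$, the error bound cannot replace MFCQ in Theorem~\ref{thm:main}. With $w=x_2-1$, consider
\[
\min\ x_1\quad\text{s.t.}\quad w=0,\quad w+w^2=0,\quad x\ge0 .
\]
The error bound holds, because $\dist(x,\F)=|w|\le h(x)$ for $x\ge0$. For $w>0$ the two linearized equations are inconsistent. At such a point, \eqref{eq:LP} has the solution $s=(0,-h/(4+4w))$. It satisfies $|s_2|<w/2$, and the new violation is $h/2+s_2^2\le\frac34h$. If we start at $(1,2)$ and use these solutions, then every iteration is a restoration, and the iterates converge to $(1,1)$. This is not a KKT point.

For $\theta>0$, Theorem~\ref{thm:main} shows that the minimizer $(0,1)$ is the only possible accumulation point.

\section{Conclusion}
\label{sec:conclusion}

The funnel SQP method of \cite{KLV} can accumulate at nonstationary points, even on nondegenerate problems. With an objective test for $h$-type steps, a step bound that shrinks at restorations, and a backtracking restoration phase, every accumulation point is a Fritz John point. This holds for a trust region and for a line search, without bounded iterates or any global regularity of the constraints. We have not shown that each safeguard is needed on its own, and we have not tested the method numerically. We also leave open whether the theorem holds in this generality when only a bounded number of past iterates is stored.

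\end{document}
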